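\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\tbeta}{\tilde{\boldsymbol\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\centerline{\Large\bf A Short Proof of Asymptotic Normality for}
\vspace*{0.05in}
\centerline{\Large\bf Renewable Multiplicative Regression}
\vspace*{0.3in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A renewable estimator processes a data stream batch by batch and keeps only a vector and a matrix from the past. Wang, Zhang and Sun introduced such an estimator for multiplicative regression, and their main theorem says that it has the same normal limit as the full-data least product relative error estimator. In this article, we give a short proof under their regularity conditions. It rests on two facts: the updates telescope, and the curvature of the criterion has a lower bound that does not involve the parameter. A single induction then gives both consistency and asymptotic normality. When the estimator is computed over the parameter space, the number and sizes of the batches are arbitrary. When it is allowed to leave the parameter space, the same proof applies if the number of batches is bounded or the first batch grows, which includes the setting of the original proof.
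\end{abstract}

\section{Introduction}

Many large datasets are collected as a stream of batches, each of which must be discarded soon after it arrives. Online updating methods replace the old batches by a few summaries. Every such replacement causes an error, and the main theoretical task is to show that these errors do not accumulate. This question has been studied for many models. For example, \cite{schifano2016online} analyzed cumulative estimating equations when the number of batches is small relative to their size. \cite{luo2020renewable} introduced renewable estimation for generalized linear models. \cite{bercu2020} studied a truncated stochastic Newton algorithm for logistic regression by martingale methods. \cite{lee2026} analyzed a one-pass Bayesian update with a warm start. \cite{gao2026} and \cite{weng2026} obtained error bounds that are uniform over the updates for the renewable lasso and for penalized quantile regression, respectively.

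For positive responses, relative errors are often more meaningful than absolute ones. \cite{chen2010least} and \cite{chen2016least} therefore fitted the multiplicative regression model by least absolute relative error and by least product relative error (LPRE), respectively. \cite{wang2022} constructed a renewable LPRE estimator and stated its consistency and asymptotic normality in their Theorems 1 and 2. Their proof uses two inductions over the batches. Both start from the consistency of the first-batch estimator, so the first batch must grow, and both add an $o_P(1)$ term at every step, so they are not uniform in the number of batches. The final step also needs the accumulated remainder to be of smaller order than the standard error, whereas it is recorded only as $o_P(1)$.

We give a simpler proof that avoids these difficulties. It has three features. First, the probabilistic estimates concern only sums of independent observations and do not involve the batches. Second, one deterministic induction (Lemma~\ref{le2}) with the crude rate $N^{-1/3}$ proves both theorems. In the setting of the original proof, nothing more is needed. Third, one further lemma covers streams in which all batches are small. In that regime we use the fact that the estimates lie in the parameter space. Theorem~\ref{th3} says what we prove when they may leave it.

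Several ingredients are known. The telescoping relation (\ref{tele}) expresses a renewable score as a sum of linearized scores. It appears in this form in \cite{gao2026} and \cite{weng2026}, and has an older counterpart for the extended Kalman filter \citep{bertsekas1996}. The closest argument to Lemma~\ref{le2} is that of \cite{gao2026}, who also control quadratic remainders by induction, under bounded derivatives and a lower bound on every batch size. \cite{lee2026} combine induction with an exit time. Our treatment of small batches uses the three-point inequality for proximal steps \citep{chen1993}, comparison with a point on the segment towards the minimizer \citep[as in][]{nesterov2013}, and the stochastic approximation idea of following the risk over short stretches of the stream \citep{ljung1977}.

Section 2 fixes the model and notation. Section 3 recalls the estimator and derives the two relations on which the proof is based. The theorems are stated in Section 4 and discussed in Section 5. The Appendix contains their proofs.

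\section{Model and Notations}

Let $(\bX_i,Y_i)$, $i\geq1$, be independent and identically distributed observations with
\begin{align*}
Y_i=\exp(\bbeta_t^T\bX_i)\epsilon_i,
\end{align*}
where $\epsilon_i>0$, the first coordinate of $\bX_i\in\mathbb{R}^p$ equals one, and the true value $\bbeta_t$ belongs to a parameter space $\Theta$. Up to an additive constant, the LPRE loss of the $i$th observation is
\begin{align*}
w_i(\bbeta)=Y_i\exp(-\bbeta^T\bX_i)+Y_i^{-1}\exp(\bbeta^T\bX_i)=2\cosh(\bbeta^T\bX_i-\log Y_i).
\end{align*}
As in \citet[equation (A.2)]{wang2022}, the true value satisfies $\E\nabla w_1(\bbeta_t)=\mathbf{0}$. This identifies the model, and holds for instance if $\E(\epsilon_1-\epsilon_1^{-1}\mid\bX_1)=0$. Since $\cosh\geq1$,
\begin{align}\label{curv}
\nabla^2w_i(\bbeta)=w_i(\bbeta)\bX_i\bX_i^T\succeq2\bX_i\bX_i^T\qquad\text{for every }\bbeta\in\mathbb{R}^p.
\end{align}

The observations are cut into consecutive batches $\mathcal{D}_1,\ldots,\mathcal{D}_b$ of nonrandom sizes $n_1,\ldots,n_b\geq1$, and $N_k=n_1+\cdots+n_k$, with $N_0=0$. A limit as $N_b\to\infty$ is taken along an arbitrary sequence of batchings $(n_1,\ldots,n_b)$ whose total size diverges. Thus $b$ and every $n_k$ may vary along the sequence. A \emph{fixed stream} is the special case in which $n_1,n_2,\ldots$ are given and $b\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\mathbf{v}\|_{\mathbf{A}}^2=\mathbf{v}^T\mathbf{A}\mathbf{v}$.

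\section{Methods}

\subsection{Renewable Estimation}

Denote the loss, score and Hessian of the $k$th batch by
\begin{align*}
\ell_k(\bbeta)=\sum_{i\in\mathcal{D}_k}w_i(\bbeta),\qquad\bS_k(\bbeta)=\nabla\ell_k(\bbeta),\qquad\bQ_k(\bbeta)=\nabla^2\ell_k(\bbeta).
\end{align*}
Put $\tQ_b=\sum_{k\leq b}\bQ_k(\tbeta_k)$, with $\tQ_0=\mathbf{0}$ and $\tbeta_0=\mathbf{0}$. The estimating equation (3.4) of \cite{wang2022} is
\begin{align}\label{renew}
\tS_b(\tbeta_b)=\mathbf{0},\qquad\text{where}\quad\tS_b(\bbeta)=\tQ_{b-1}(\bbeta-\tbeta_{b-1})+\bS_b(\bbeta).
\end{align}
Their $\bQ_k$ has the opposite sign, which changes neither the equation nor the limiting covariance. The adjusted score $\tS_b$ is the gradient of the convex function
\begin{align}\label{crit}
\tfrac12\|\bbeta-\tbeta_{b-1}\|_{\tQ_{b-1}}^2+\ell_b(\bbeta).
\end{align}

We take $\Theta$ to be compact and convex; Section 4 shows that passing to the convex hull preserves the regularity conditions. The \emph{renewable estimator} $\tbeta_b$ is the minimizer of (\ref{crit}) over $\Theta$. It solves (\ref{renew}) whenever that equation has a root in $\Theta$, and in particular whenever $\tbeta_b$ is an interior point. We also treat the \emph{unrestricted version}, which minimizes (\ref{crit}) over $\mathbb{R}^p$ at every step and so always solves (\ref{renew}).

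Both minimizers exist, since (\ref{crit}) is a strictly convex and coercive function of the fitted values $(\bbeta^T\bX_i)_{i\leq N_b}$. They are unique once the covariates span $\mathbb{R}^p$. Before that we take the minimizer of least norm; this choice does not affect later updates.

\subsection{Two Basic Relations}

The following relations hold for both versions. For $\bbeta\in\Theta$, optimality gives
\begin{align}\label{opt}
\tS_b(\tbeta_b)^T(\bbeta-\tbeta_b)\geq0.
\end{align}
Let $\mu_n$ be the smallest eigenvalue of $2\sum_{i\leq n}\bX_i\bX_i^T$. By (\ref{curv}), $\nabla\tS_b\succeq\mu_{N_b}\mathbf{I}$ everywhere, however poor the earlier estimates may be. Hence
\begin{align*}
\mu_{N_b}\|\bbeta-\tbeta_b\|^2\leq\{\tS_b(\bbeta)-\tS_b(\tbeta_b)\}^T(\bbeta-\tbeta_b)\leq\tS_b(\bbeta)^T(\bbeta-\tbeta_b),
\end{align*}
which gives the first relation,
\begin{align}\label{mono}
\mu_{N_b}\|\tbeta_b-\bbeta\|\leq\|\tS_b(\bbeta)\|,\qquad\bbeta\in\Theta.
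\end{align}

Next, let $\bU_n=\sum_{i\leq n}\nabla w_i(\bbeta_t)$ be the full-data score, and define the accumulated remainder $\bR_k$ by
\begin{align}\label{rem}
\tQ_k(\bbeta_t-\tbeta_k)=\bU_{N_k}+\bR_k.
\end{align}
Then $\bR_0=\mathbf{0}$ and $\tS_k(\bbeta_t)=\bU_{N_k}+\bR_{k-1}$. If $\tbeta_k$ solves (\ref{renew}), then $\tQ_{k-1}(\tbeta_{k-1}-\tbeta_k)=\bS_k(\tbeta_k)$. Subtracting consecutive instances of (\ref{rem}) then gives the second relation,
\begin{align}\label{tele}
\bR_k-\bR_{k-1}=\bS_k(\tbeta_k)+\bQ_k(\tbeta_k)(\bbeta_t-\tbeta_k)-\bS_k(\bbeta_t).
\end{align}
The right side is a Taylor remainder, quadratic in $\tbeta_k-\bbeta_t$. Estimation errors of order $N_k^{-1/3}$ therefore add up to $\bR_b=O(N_b^{1/3})$. This is small enough to reproduce the same rate at the next step through (\ref{mono}), and it is negligible on the scale $N_b^{1/2}$ of the central limit theorem.

\section{Theoretical Properties}

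Define
\begin{align*}
\mathbb{C}(\bbeta)=\E\{\nabla w_1(\bbeta)\nabla w_1(\bbeta)^T\},\qquad\mathbb{Q}(\bbeta)=\E\{\nabla^2w_1(\bbeta)\}.
\end{align*}
The conditions of \cite{wang2022} are as follows.

\medskip
\noindent{\bf (C.1)} $\Theta\subset\mathbb{R}^p$ is compact and $\bbeta_t$ is an interior point of $\Theta$.

\noindent{\bf (C.2)} $\mathbb{C}(\bbeta)$ and $\mathbb{Q}(\bbeta)$ are positive-definite in a neighborhood of $\bbeta_t$.

\noindent{\bf (C.3)} $\sup_{\bbeta\in\Theta}n^{-1}\sum_{i=1}^nw_i(\bbeta)^2\|\bX_i\|^2=O_P(1)$.
\medskip

We use (C.2) only at $\bbeta_t$. Since $w_i^2$ is convex, the supremum in (C.3) is unchanged when $\Theta$ is replaced by its convex hull, so all three conditions pass to the hull. The first result is consistency.

\begin{theorem}\label{th1}
Under (C.1)--(C.3), the renewable estimator satisfies $\tbeta_b\stackrel{P}{\longrightarrow}\bbeta_t$ as $N_b\to\infty$.
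\end{theorem}

The main result is asymptotic normality.

\begin{theorem}\label{th2}
Under (C.1)--(C.3), as $N_b\to\infty$,
\begin{align*}
\sqrt{N_b}(\tbeta_b-\bbeta_t)=-\mathbb{Q}^{-1}(\bbeta_t)\frac{\bU_{N_b}}{\sqrt{N_b}}+o_P(1)\stackrel{d}{\longrightarrow}N(\mathbf{0},\mathbb{G}^{-1}(\bbeta_t)),
\end{align*}
where $\mathbb{G}(\bbeta_t)=\mathbb{Q}^T(\bbeta_t)\mathbb{C}^{-1}(\bbeta_t)\mathbb{Q}(\bbeta_t)$.
\end{theorem}

Neither theorem restricts the number or the sizes of the batches. The same proof also applies to roots of (\ref{renew}) that may fall outside the parameter space.

\begin{theorem}\label{th3}
Under (C.1)--(C.3), the conclusions of Theorems \ref{th1} and \ref{th2} hold for the unrestricted version as $N_b\to\infty$ in each of the following cases:
\begin{description}
\item[(i)] $n_1\to\infty$, with $b$ and $n_2,\ldots,n_b$ arbitrary;
\item[(ii)] $b$ is bounded, with $n_1,\ldots,n_b$ arbitrary;
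\item[(iii)] the stream is fixed and, almost surely, $\tbeta_k\in\Theta$ for all large $k$.
\end{description}
\end{theorem}

Case (i) contains the setting of the proof in \cite{wang2022}. Taking $b=1$ shows that the full-data LPRE estimator has the same expansion as $\tbeta_b$, so the two differ by $o_P(N_b^{-1/2})$.

\section{Concluding Remarks}

We derived the consistency and asymptotic normality of the renewable LPRE estimator from the relations (\ref{mono}) and (\ref{tele}). The only limit theorems used are the classical ones for independent sums. In particular, the asymptotic theory of the full-data estimator is a consequence of the proof and is not assumed.

One question is left open. The requirement in Theorem~\ref{th3}(iii) is clearly necessary for almost sure consistency, but we have not shown that it follows from (C.1)--(C.3), which impose conditions on the loss only over $\Theta$. Thus we make no claim for a fixed stream whose unrestricted roots leave the parameter space infinitely often. The original proof does not reach this case either, since it lets $n_1\to\infty$.

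\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Conditions (C.1)--(C.3) are assumed throughout, and the lemmas apply to both versions of the estimator. Put
\begin{align*}
d_k=\|\tbeta_k-\bbeta_t\|,\qquad L(\bbeta)=\E w_1(\bbeta),\qquad f_i=\|\bX_i\|^3\sup_{\bbeta\in\Theta}w_i(\bbeta),\qquad F_k=\sum_{i\in\mathcal{D}_k}f_i.
\end{align*}
Since $|\sinh|\leq\cosh$ and $\|\bX_i\|\geq1$, the function $w_i$ and its first three derivatives are bounded in norm by $f_i$ on $\Theta$. Let $c$ be the smallest eigenvalue of $\E(\bX_1\bX_1^T)$. It is positive because $\mathbb{Q}(\bbeta_t)=\E\{w_1(\bbeta_t)\bX_1\bX_1^T\}$ is positive-definite. Let $C=4\E f_1$.

\begin{lemma}\label{le1}
The constant $C$ is finite. Almost surely there is an $m_0$ such that
\begin{align}\label{A1}
\mu_n\geq cn,\qquad\|\bU_n\|\leq n^{2/3},\qquad\sum_{i\leq n}f_i\,i^{-2/3}\leq Cn^{1/3}\qquad\text{for all }n\geq m_0.
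\end{align}
Moreover, almost surely, the sample means of $f_i$, $\nabla^2w_i(\bbeta_t)$ and $w_i(\bbeta)$ converge to their expectations, the last uniformly on $\Theta$.
\end{lemma}
{\bf Proof.}
For each $\bbeta\in\Theta$, the variable $w_1(\bbeta)\|\bX_1\|$ is square integrable, since otherwise the average in (C.3) would diverge almost surely. For small $h>0$ and each coordinate vector $\mathbf{e}_j$, the points $\bbeta_t\pm h\mathbf{e}_j$ lie in $\Theta$, and
\begin{align*}
w_1(\bbeta_t+h\mathbf{e}_j)+w_1(\bbeta_t-h\mathbf{e}_j)=2w_1(\bbeta_t)\cosh(hX_{1j})\geq e^{h|X_{1j}|}.
\end{align*}
Hence $\|\bX_1\|^3e^{r\|\bX_1\|}$ is square integrable for $r=h/(2p)$. If $T\subset\Theta$ is a finite $r$-net of $\Theta$, then $f_1\leq\|\bX_1\|^3e^{r\|\bX_1\|}\sum_{\bbeta\in T}w_1(\bbeta)$. So $\E f_1<\infty$ by the Cauchy--Schwarz inequality.

The strong law now gives the first bound in (\ref{A1}) and the convergence of the sample means. Uniformity follows by using finite nets, as $w_i$ is $f_i$-Lipschitz on $\Theta$. Summation by parts gives $n^{-1/3}\sum_{i\leq n}f_i\,i^{-2/3}\to3\E f_1$, and hence the third bound. Finally, $\sum_ii^{-2/3}\nabla w_i(\bbeta_t)$ has independent centered terms with summable variances, so it converges almost surely. Kronecker's lemma gives $\bU_n=o(n^{2/3})$. \hfill$\square$

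\medskip
From now on we fix a sample path with the properties in Lemma~\ref{le1}. Note that $m_0$ does not depend on the batching. Choose $0<\rho\leq c/(2C)$ so that the closed ball of radius $\rho$ about $\bbeta_t$ lies in the interior of $\Theta$.

\begin{lemma}\label{le2}
Suppose that an index $a\geq0$ satisfies
\begin{align}\label{A2}
N_{a+1}\geq m_0\qquad\text{and}\qquad N_{a+1}^{-1/3}+\|\bR_a\|/N_{a+1}\leq c\rho/2.
\end{align}
Put $K=(2/c)(1+\|\bR_a\|N_{a+1}^{-2/3})$. Then, for every $b>a$,
\begin{align*}
d_b\leq KN_b^{-1/3}\qquad\text{and}\qquad\|\bR_b-\bR_a\|\leq CK^2N_b^{1/3}.
\end{align*}
\end{lemma}
{\bf Proof.}
By (\ref{A2}), $KN_k^{-1/3}\leq\rho$ for all $k>a$. Assume inductively that $d_k\leq KN_k^{-1/3}$ for $a<k<b$. These $\tbeta_k$ are interior points of $\Theta$, so (\ref{tele}) applies to them. As $i\leq N_k$ for $i\in\mathcal{D}_k$, Taylor's theorem gives
\begin{align}\label{A3}
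\|\bR_{b-1}-\bR_a\|\leq\sum_{a<k<b}F_kd_k^2\leq K^2\sum_{i\leq N_b}f_i\,i^{-2/3}\leq CK^2N_b^{1/3}.
\end{align}
Now (\ref{mono}) with $\bbeta=\bbeta_t$ yields
\begin{align*}
cN_bd_b\leq\|\bU_{N_b}+\bR_{b-1}\|&\leq N_b^{2/3}+\|\bR_a\|+CK^2N_b^{1/3}\\
&\leq(c/2+C\rho)KN_b^{2/3}\leq cKN_b^{2/3}.
\end{align*}
This closes the induction. The second claim follows by including $k=b$ in (\ref{A3}). \hfill$\square$

\medskip
If $n_1\to\infty$, then (\ref{A2}) eventually holds with $a=0$. The next lemma is needed only to find an index $a$ when no large batch arrives early.

\begin{lemma}\label{le3}
If, in a fixed stream, $\tbeta_k\in\Theta$ for all large $k$, then (\ref{A2}) holds for some $a$.
\end{lemma}
{\bf Proof.}
For large $a$ we have $\|\tQ_a\|\leq O(1)+\sum_{i\leq N_a}f_i\leq CN_a$, and so $\|\bR_a\|\leq CN_ad_a+N_a^{2/3}$. It is therefore enough to prove $\liminf d_a=0$. By (\ref{curv}) and $\E\nabla w_1(\bbeta_t)=\mathbf{0}$, we have $L(\bbeta)-L(\bbeta_t)\geq c\|\bbeta-\bbeta_t\|^2$ on $\Theta$. It remains to show that
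\begin{align*}
\lambda=\liminf_{k\to\infty}\{L(\tbeta_k)-L(\bbeta_t)\}
\end{align*}
is zero.

Fix $\eta\in(0,1)$ and let $a\to\infty$ along indices with $L(\tbeta_a)-L(\bbeta_t)\to\lambda$. Let $b$ be the first index with $N_b\geq(1+\eta)N_a$. For large $a$, the strong law gives $\sum_{a<k<b}F_k\leq C\eta N_a$. Applying (\ref{mono}) at step $k>a$ with $\bbeta=\tbeta_{k-1}$ gives $\|\tbeta_k-\tbeta_{k-1}\|\leq F_k/(cN_k)$. Thus
\begin{align}\label{A4}
\sum_{a<k<b}\|\tbeta_k-\tbeta_{k-1}\|\leq C\eta/c.
\end{align}

We compare the estimates with the point $\bbeta=\tbeta_a+\eta^{3/2}(\bbeta_t-\tbeta_a)\in\Theta$. By convexity and (\ref{opt}),
\begin{align*}
\ell_k(\tbeta_k)-\ell_k(\bbeta)&\leq\bS_k(\tbeta_k)^T(\tbeta_k-\bbeta)\leq(\tbeta_k-\tbeta_{k-1})^T\tQ_{k-1}(\bbeta-\tbeta_k)\\
&\leq\tfrac12\|\bbeta-\tbeta_{k-1}\|^2_{\tQ_{k-1}}-\tfrac12\|\bbeta-\tbeta_k\|^2_{\tQ_{k-1}}.
\end{align*}
Sum over $a<k\leq b$, and use $\|\tQ_k-\tQ_{k-1}\|\leq F_k$ and (\ref{A4}). This gives
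\begin{align}\label{A5}
\sum_{a<k\leq b}\{\ell_k(\tbeta_k)-\ell_k(\bbeta)\}\leq CN_a\|\bbeta-\tbeta_a\|^2+\sum_{a<k<b}F_k\|\bbeta-\tbeta_k\|^2\leq C'\eta^3N_a,
\end{align}
where $C'$ depends only on $c$, $C$ and the diameter of $\Theta$.

Replacing each $\ell_k$ by $n_kL$ changes the left side of (\ref{A5}) by $o(N_b)$. For the terms at $\bbeta$, this is the uniform strong law of Lemma~\ref{le1}. For the others, fix $\gamma>0$. By (\ref{A4}), the path $\tbeta_{a+1},\ldots,\tbeta_b$ has length at most $C/c+\operatorname{diam}\Theta$. It therefore splits into a bounded number of consecutive runs, each staying within $\gamma$ of its first point. Moving every $\tbeta_k$ to the first point of its run changes $\sum_k(\ell_k-n_kL)(\tbeta_k)$ by at most $\gamma\sum_{i\leq N_b}(f_i+\E f_1)\leq C\gamma N_b$. After this move, each run contributes $o(N_b)$ by the uniform strong law. Since $\gamma$ is arbitrary, the replacement is justified.

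By convexity, $L(\bbeta)-L(\bbeta_t)\leq(1-\eta^{3/2})\lambda+o(1)$. On the other hand, $L(\tbeta_k)-L(\bbeta_t)\geq\lambda-o(1)$ uniformly in $k>a$. Hence (\ref{A5}) implies
\begin{align*}
(N_b-N_a)\eta^{3/2}\lambda\leq C'\eta^3N_a+o(N_b).
\end{align*}
Divide by $N_b-N_a$, which is at least $\eta N_a$ and at least $\eta N_b/2$. In the limit we get $\lambda\leq C'\eta^{1/2}$, and letting $\eta\to0$ gives $\lambda=0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}.}
It suffices to show that every subsequence of batchings has a further subsequence along which the conclusion holds. If $n_1$ is unbounded, pass to a subsequence on which $n_1\to\infty$. Otherwise pass to one on which $n_1$ is constant, and treat $n_2$ in the same way. Continue, and take the diagonal subsequence if the process never stops. We arrive at one of two cases:
\begin{description}
\item[(A)] for some $a\geq0$, the sizes $n_1,\ldots,n_a$ are constant, $b>a$ and $n_{a+1}\to\infty$;
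\item[(B)] $b\to\infty$ and each $n_k$ is eventually constant.
\end{description}
In case (A), $\bR_a$ is fixed and $N_{a+1}\to\infty$, so (\ref{A2}) eventually holds. In case (B), Lemma~\ref{le3} gives an index $a$ satisfying (\ref{A2}) in the fixed stream formed by the limiting sizes. All sufficiently late batchings share their first $a+1$ batches with that stream, so they satisfy (\ref{A2}) too.

In either case, Lemma~\ref{le2} eventually applies with the same $a$ and the same first $a$ batches, and hence with bounded $K$. Here $a$ and the bound on $K$ may depend on the sample path. Thus $d_b=O(N_b^{-1/3})$ almost surely along the subsequence. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.}
It is again enough to work along the subsequences above. By Lemma~\ref{le2}, almost surely $\bR_b=O(N_b^{1/3})$ and
\begin{align*}
\Big\|\tQ_b-\sum_{i\leq N_b}\nabla^2w_i(\bbeta_t)\Big\|\leq O(1)+\sum_{a<k\leq b}F_kd_k\leq O(1)+K\sum_{i\leq N_b}f_i\,i^{-1/3}=O(N_b^{2/3}).
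\end{align*}
The term $O(1)$ accounts for the first $a$ batches, and the last step uses $i^{-1/3}\leq N_b^{1/3}i^{-2/3}$ and (\ref{A1}). Therefore $\tQ_b/N_b\to\mathbb{Q}(\bbeta_t)$ and $\bR_b/\sqrt{N_b}\to\mathbf{0}$ almost surely. By (\ref{rem}), for $N_b\geq m_0$,
\begin{align*}
\sqrt{N_b}(\tbeta_b-\bbeta_t)=-\Big(\frac{\tQ_b}{N_b}\Big)^{-1}\frac{\bU_{N_b}+\bR_b}{\sqrt{N_b}}.
\end{align*}
The central limit theorem gives $\bU_{N_b}/\sqrt{N_b}\stackrel{d}{\longrightarrow}N(\mathbf{0},\mathbb{C}(\bbeta_t))$. Slutsky's theorem now gives the stated expansion and the normal limit, with covariance $\mathbb{Q}^{-1}(\bbeta_t)\mathbb{C}(\bbeta_t)\mathbb{Q}^{-1}(\bbeta_t)=\mathbb{G}^{-1}(\bbeta_t)$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}.}
The two preceding proofs used the restriction to $\Theta$ only to verify the hypothesis of Lemma~\ref{le3} in case (B). Under (i) or (ii), case (B) does not occur. Under (iii), that hypothesis holds almost surely. \hfill$\square$

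\begin{thebibliography}{}

\bibitem[Bercu \emph{et~al.}(2020)]{bercu2020}
Bercu, B., Godichon-Baggioni, A., and Portier, B. (2020).
\newblock An efficient stochastic Newton algorithm for parameter estimation in logistic regressions.
\newblock \emph{SIAM Journal on Control and Optimization} \textbf{58}, 348--367.

\bibitem[Bertsekas(1996)]{bertsekas1996}
Bertsekas, D.~P. (1996).
\newblock Incremental least squares methods and the extended Kalman filter.
\newblock \emph{SIAM Journal on Optimization} \textbf{6}, 807--822.

\bibitem[Chen and Teboulle(1993)]{chen1993}
Chen, G. and Teboulle, M. (1993).
\newblock Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\newblock \emph{SIAM Journal on Optimization} \textbf{3}, 538--543.

\bibitem[Chen \emph{et~al.}(2010)]{chen2010least}
Chen, K., Guo, S., Lin, Y., and Ying, Z. (2010).
\newblock Least absolute relative error estimation.
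\newblock \emph{Journal of the American Statistical Association} \textbf{105}, 1104--1112.

\bibitem[Chen \emph{et~al.}(2016)]{chen2016least}
Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2016).
\newblock Least product relative error estimation.
\newblock \emph{Journal of Multivariate Analysis} \textbf{144}, 91--98.

\bibitem[Gao \emph{et~al.}(2026)]{gao2026}
Gao, J., Peng, L., Guo, X., and Lian, H. (2026).
\newblock Renewable lasso without batch-number constraints: a gradient-enhanced approach.
\newblock \emph{arXiv:2606.11738}.

\bibitem[Lee \emph{et~al.}(2026)]{lee2026}
Lee, J., Choi, J., Kim, D., and Chae, M. (2026).
\newblock Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification.
\newblock \emph{arXiv:2604.27442}.

\bibitem[Ljung(1977)]{ljung1977}
Ljung, L. (1977).
\newblock Analysis of recursive stochastic algorithms.
\newblock \emph{IEEE Transactions on Automatic Control} \textbf{22}, 551--575.

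\bibitem[Luo and Song(2020)]{luo2020renewable}
Luo, L. and Song, P. X.-K. (2020).
\newblock Renewable estimation and incremental inference in generalized linear models with streaming data sets.
\newblock \emph{Journal of the Royal Statistical Society: Series B} \textbf{82}, 69--97.

\bibitem[Nesterov(2013)]{nesterov2013}
Nesterov, Y. (2013).
\newblock Gradient methods for minimizing composite functions.
\newblock \emph{Mathematical Programming} \textbf{140}, 125--161.

\bibitem[Schifano \emph{et~al.}(2016)]{schifano2016online}
Schifano, E.~D., Wu, J., Wang, C., Yan, J., and Chen, M.-H. (2016).
\newblock Online updating of statistical inference in the big data setting.
\newblock \emph{Technometrics} \textbf{58}, 393--403.

\bibitem[Wang \emph{et~al.}(2022)]{wang2022}
Wang, T., Zhang, H., and Sun, L. (2022).
\newblock Renewable learning for multiplicative regression with streaming datasets.
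\newblock \emph{arXiv:2210.05149}.

\bibitem[Weng \emph{et~al.}(2026)]{weng2026}
Weng, T., Guo, X., and Rao, H. (2026).
\newblock Batch-stable estimation and inference for high-dimensional quantile regression with streaming data.
\newblock \emph{arXiv:2612.21752}.

\end{thebibliography}

\end{document}
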